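# Randomized Long Steps Escape Saddle Points in Polynomial Time from a Random Start on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods with short steps can need exponential time to pass strict saddle points, even from a random initial point. The standard remedy is to add random vectors to the iterates. We show that choosing the step sizes is enough. We supplement the multipliers correction method over the Stiefel manifold with long Riemannian gradient steps, taken only while the gradient is small. Their lengths are Chebyshev step sizes with a tiny random relative error. For every objective with a Lipschitz Hessian, the method finds an approximate second-order stationary point from a uniformly random start with high probability. The number of gradients is polynomial, of high degree, in the dimension, the smoothness constants and the inverse accuracy. The same holds for plain gradient descent in Euclidean space, given a bound on the initial optimality gap. In particular, the method minimizes every Brockett function to a prescribed accuracy in polynomial time, with no eigenvalue gap assumption. We also show that long steps are necessary in general.

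## 1 Introduction

This paper concerns the problem

$$\min_{X\in\mathbb R^{n\times p}} f(X)\qquad\text{s.t.}\quad X^\top X=I_p, \tag{1.1}$$

where $p\le n$ and $n\ge2$. Its feasible set is the Stiefel manifold $\mathcal S$. Let $\Lambda(X)=\operatorname{sym}(X^\top\nabla f(X))$ be the symmetrized matrix of Lagrange multipliers, and let $\Pi_X$ be the orthogonal projection onto the tangent space at $X$. The Riemannian gradient and Hessian are

$$g(X)=\nabla f(X)-X\Lambda(X),\qquad H(X)E=\Pi_X\big(\nabla^2f(X)[E]-E\Lambda(X)\big),$$

where $E$ is tangent at $X$. We call $X\in\mathcal S$ an *$\epsilon$-second-order point* if $\|g(X)\|\le\epsilon$ and $H(X)\succeq-\epsilon I$.

### 1.1 Existing works

Gao, Liu, Chen and Yuan [8] solved a structured class of problems (1.1) by alternating a Euclidean descent step with a rotation that symmetrizes the multipliers. Wang, Gao and Liu [18] extended this scheme to general objectives through a proximal correction. Their multipliers correction method (MCM) reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. That point may be a saddle.

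Randomly initialized first-order methods with short steps avoid strict saddles almost surely [13], but this result gives no rate. Du et al. [7] showed that gradient descent with a constant step, at most the inverse Lipschitz constant of the gradient, can need exponentially many iterations; see also [20].

Polynomial bounds are known when random vectors are added to the iterates, both in Euclidean space [9, 11] and on manifolds [6, 17]. Normalized gradient flow passes nondegenerate saddles quickly [15], but that is a continuous-time statement and does not count gradient evaluations.

Long steps have mainly been studied as a means of acceleration in convex problems. Chebyshev step sizes go back to Young [19]. Their stable recursive orderings are due to Lebedev and Finogenov [12] and were revisited in [1]. Grimmer [10] analyzed long steps for smooth convex functions. Altschuler and Parrilo [2] used random steps that act equally on all curvatures in an interval.

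### 1.2 Motivation and contribution

The gradient variants of MCM are analyzed in [18] with short steps. The experiments there use random starts and Barzilai–Borwein steps [3], which can be very long, and they compare final objective values on Brockett functions. This raises a question: can long steps guarantee something about solution quality that short steps cannot? We prove that they can.

1. Suppose that $f$ has a Lipschitz Hessian and is scaled as in Assumption 2.1. From a uniformly random start, MCM with randomized long gradient steps finds an $\epsilon$-second-order point with probability at least $1-\delta$. Its cost is polynomial in $np$, $1/\epsilon$ and $\log(1/\delta)$ (Theorem 3.7). The critical points may be degenerate.
2. The same step size rule makes randomly initialized gradient descent polynomial in $\mathbb R^d$, under the corresponding smoothness bounds and a bound on the initial gap (Theorem 3.8). Thus the lower bound of [7] can be overcome without ever leaving the gradient direction.
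3. The method approximates the global minimum of every Brockett function in polynomial time, with weights of either sign and no spectral gaps (Corollary 4.1).
4. The longest step must grow like $1/\epsilon$, up to factors depending on the dimension. In Euclidean space, our rule also fails if its step lengths are not randomized (Theorem 4.2).

To our knowledge, the first two results are the first polynomial bounds for general nonconvex objectives in which a gradient method escapes saddles by its step sizes alone. They are much weaker than the bounds for perturbed methods. They do not cover Barzilai–Borwein steps or the column-wise variant of MCM.

The proof measures volume. While a short-step method waits near a saddle, it contracts the directions of positive curvature exponentially, which can make the next wait longer. A sweep of $m$ Chebyshev steps barely contracts these directions, whereas one eigenvalue below $-\epsilon$ produces an expansion of order $e^{m\sqrt\epsilon/2}$. Hence a sweep near a saddle expands volume. Since the manifold has finite volume, few initial points can undergo many such sweeps. This comparison of expansion with the number of itineraries is in the spirit of the volume estimates of Bowen and Ruelle [4].

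### 1.3 Notation

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. The polar factor of $V$ is $\mathcal P(V)=V(V^\top V)^{-1/2}$. We put $D=np$ and $\mathcal B=\{X:\|X\|_2\le1\}$. The symbol $O(a)$ denotes a quantity whose norm is at most an absolute constant times $a$.

Differentials of maps on $\mathcal S$ are restricted to tangent spaces. The *Jacobian* is the product of the singular values of the differential.

### 1.4 Organization

Section 2 describes the method and Section 3 proves its complexity. Section 4 treats Brockett functions and the lower bounds. Section 5 concludes.

## 2 Multipliers correction method with long steps

**Assumption 2.1.** The function $f$ is twice continuously differentiable near $\mathcal B$. On $\mathcal B$, we have $\|\nabla f\|\le1$ and $\|\nabla^2f\|_2\le1$, and $\nabla^2f$ is $1$-Lipschitz.

Any function with a Lipschitz Hessian satisfies this assumption after division by the largest of its three constants.

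The formula for $g$ defines a map on $\mathcal B$ whose derivative is $O(1)$ and $O(1)$-Lipschitz. The eigenvalues $\lambda_1(X)\le\lambda_2(X)\le\cdots$ of $H(X)$ lie in $[-2,2]$. They are $O(1)$-Lipschitz on $\mathcal S$, by Weyl's inequality applied to $H(X)\Pi_X+3(I-\Pi_X)$.

Let $X,Y\in\mathcal S$, $\Delta=Y-X$ and $z=\Pi_X\Delta$, with $\|\Delta\|\le1$. Feasibility gives $\operatorname{sym}(X^\top\Delta)=-\frac12\Delta^\top\Delta$. Together with Taylor's theorem, this yields

$$\begin{aligned}
\Delta&=z+O(\|\Delta\|^2),\\
\Pi_Xg(Y)&=g(X)+H(X)z+O(\|\Delta\|^2),\\
f(Y)&=f(X)+\langle g(X),z\rangle+\tfrac12\langle z,H(X)z\rangle+O(\|\Delta\|^3).
\end{aligned}\tag{2.1}$$

### 2.1 Regular step

A *regular step* is one iteration of MCM [18] with proximal parameter $1/\tau$. Put $V=X-\tau\nabla f(X)$, and fix one of the two reductions

$$\bar X=\mathcal P(V)\quad\text{(GP)},\qquad \bar X=2V(V^\top V)^{-1}V^\top X-X\quad\text{(GR)}.$$

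The correction then gives

$$R(X)=\bar X\,\mathcal P\big(I_p-\tau\bar X^\top\nabla f(\bar X)\big).$$

**Lemma 2.2.** *Under Assumption 2.1, there is an absolute constant $\tau_0>0$ such that, for $\tau=\tau_0$, the map $R$ is $C^1$ and*

$$\|R(X)-R(Y)\|\ge\tfrac12\|X-Y\|,\qquad f(R(X))\le f(X)-\tfrac{\tau_0}2\|g(X)\|^2$$

*for all $X,Y\in\mathcal S$.*

*Proof.* Let $G=X^\top\nabla f(X)$. On $\mathcal S$ we have

$$V^\top X=I-\tau G^\top,\qquad V^\top V=I-\tau(G+G^\top)+\tau^2\nabla f^\top\nabla f.$$

After these substitutions, each reduction extends to the convex set $\mathcal B$ as the identity plus a map with derivative $O(\tau)$. The same is true of the correction. For small $\tau$, each of these maps multiplies distances by at least $3/4$. This proves the first inequality.

Write $g=N+XS$, where $N=(I-XX^\top)\nabla f$ and $S$ is the skew-symmetric part of $G$. Then

$$V=X(I-\tau\Lambda)-\tau g=X(I-\tau G)-\tau N.$$

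GP returns $X$ at $V=X(I-\tau\Lambda)$, and GR returns $X$ at $V=X(I-\tau G)$. Expanding at these points shows that $\bar X-X$ equals $-\tau g$ for GP and $-2\tau N$ for GR, up to $O(\tau^2\|g\|)$. In the same way, the correction adds $-\tau XS+O(\tau^2\|g\|)$.

The matrices $N$ and $XS$ are orthogonal to each other. Hence (2.1) gives $f(R(X))\le f(X)-(\tau-O(\tau^2))\|g\|^2$. ∎

### 2.2 Long steps

A *long step* is the Riemannian gradient step

$$F_\tau(Y)=\big(Y-\tau g(Y)\big)\big(I_p+\tau^2g(Y)^\top g(Y)\big)^{-1/2}.$$

It is the GP step for the Lagrangian with multipliers $\Lambda(Y)$.

For $\theta\in(0,\pi)$, define lists of angles by concatenation:

$$\Theta_0(\theta)=(\theta),\qquad \Theta_{q+1}(\theta)=\big(\Theta_q(\pi-\theta/2),\ \Theta_q(\theta/2)\big).$$

For $m=2^q\ge2$, write $\Theta_q(\pi/2)=(\theta_1,\dots,\theta_m)$ and set

$$t_j=\frac1{1-\cos\theta_j}.$$

This is an ordering of the kind studied in [1, 12]. We prove the properties that we need. Let $T_m$ be the Chebyshev polynomial of degree $m$.

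**Lemma 2.3.**

*(a) We have $\prod_j(1-t_j\lambda)=T_m(1-\lambda)$, $t_j\ge\frac12$ and $\sum_jt_j=m^2$. The numbers $1/t_j$ are at least $4/m^2$ apart.*

*(b) For $\lambda\in[0,2]$ and $1\le i\le l\le m$,*

$$\Big|\prod_{j=1}^l(1-t_j\lambda)\Big|\le1,\qquad\Big|\prod_{j=i}^l(1-t_j\lambda)\Big|\le2m^2.$$

*(c) For $\lambda\le2$, we have $|T_m(1-\lambda)|\ge\min_j|\lambda-1/t_j|$. If $\lambda\le-\epsilon$ with $\epsilon\in(0,1]$, then $T_m(1-\lambda)\ge\frac12e^{m\sqrt\epsilon/2}$.*

*Proof.* Put $x=1-\lambda$. By induction and the identity $T_{2k}=2T_k^2-1$, the product of the factors belonging to $\Theta_q(\theta)$ is

$$\frac{T_{2^q}(x)-\cos\theta}{1-\cos\theta}.\tag{2.2}$$

Taking $\theta=\pi/2$ gives the product formula in (a), and $T_m'(1)=m^2$ gives the sum. Consecutive roots of $T_m$ differ by at least $2\sin(\pi/m)\sin(\pi/2m)\ge4/m^2$.

For (b), let $|x|\le1$ and $w(\theta)=\sin^{-2}(\theta/2)\ge1$. The modulus of (2.2) is at most $w(\theta)$, and it is at most $1$ if $\theta\ge\pi/2$. The first half of every list has an angle parameter of at least $\pi/2$. By induction, the product over any proper initial segment of any list therefore has modulus at most $1$. Together with $|T_m|\le1$, this proves the first bound.

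We next claim that the product over any segment of $\Theta_q(\theta)$ has modulus at most $4^qw(\theta)$. This is clear for $q=0$. A segment of $\Theta_{q+1}(\theta)$ either lies in one half, or consists of a segment of the first half followed by an initial segment of the second. In both cases its product has modulus at most

$$4^qw(\pi-\theta/2)\,w(\theta/2)=4^{q+1}w(\theta).$$

The claim follows, and $w(\pi/2)=2$ gives the second bound.

For (c), first let $x=\cos\phi$ with $\phi\in[0,\pi]$, and let $\theta_j$ be nearest to $\phi$. Then

$$|\cos m\phi|\ge\tfrac{2m}\pi|\phi-\theta_j|\ge|x-\cos\theta_j|.$$

For $x>1$, use $T_m(x)\ge x\ge x-\cos(\pi/2m)$. Finally, $T_m$ increases on $[1,\infty)$, and $T_m(1+\epsilon)\ge\frac12(1+\sqrt{2\epsilon})^m\ge\frac12e^{m\sqrt\epsilon/2}$. ∎

### 2.3 Complete algorithmic framework

Given $\epsilon,\delta\in(0,\frac12]$, let $m$ be the least power of two such that

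$$m\ge C_0\,D^3\epsilon^{-1/2}\log^2\frac D{\epsilon\delta},\qquad\text{and put}\qquad\eta=m^{-9},\quad K=m^{20}.\tag{2.3}$$

Here $C_0$ is a sufficiently large absolute constant. It is chosen last, and no implied constant below depends on it.

**Algorithm 1 (MCM with long steps).** Draw $X^{(0)}$ uniformly from $\mathcal S$. In each round $k=0,\dots,K-1$, proceed as follows.

1. If $\|g(X^{(k)})\|>\eta$, set $X^{(k+1)}=R(X^{(k)})$.
2. Otherwise perform a *sweep*:
   - Set $Y_0=X^{(k)}$ and $j=0$.
   - While $j<m$ and $\|g(Y_j)\|\le\eta$, increase $j$ by one, draw an independent $\xi_{k,j}$ uniformly from $[1-\eta,1]$, and set $Y_j=F_{\xi_{k,j}t_j}(Y_{j-1})$.
   - Set $X^{(k+1)}=Y_j$.

A sweep is *complete* if it takes $m$ steps, and *interrupted* otherwise. The algorithm evaluates $O(m^{21})$ gradients and no Hessians. Between steps it keeps only the current point and two counters.

## 3 Convergence analysis

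Throughout this section, Assumption 2.1 and (2.3) are in force. We put $r=m^2\eta=m^{-7}$. We begin with a single long step.

**Lemma 3.1.** *Let $Y\in\mathcal S$, $\|g(Y)\|\le\eta$ and $\frac14\le\tau\le m^2$. For every tangent vector $E$ at $Y$,*

$$F_\tau(Y)=Y-\tau g(Y)+O(\tau^2\eta^2),\qquad \mathrm DF_\tau(Y)[E]=E-\tau H(Y)E+O(\tau^2\eta\|E\|).$$

*Let $\sigma$ be the least singular value of $\mathrm DF_\tau(Y)$. If $Y'\in\mathcal S\setminus\{Y\}$ and $F_\tau(Y')=F_\tau(Y)$, then $\|Y'-Y\|\ge c\sigma/\tau^2$ for an absolute constant $c>0$.*

*Proof.* The last factor in the definition of $F_\tau$ is $I+O(\tau^2\eta^2)$ at $Y$, and its derivative is $O(\tau^2\eta)$. The tangent part of $\mathrm Dg(Y)[E]$ is $H(Y)E$. Differentiating $\operatorname{sym}(Y^\top g(Y))=0$ shows that its normal part is $O(\eta\|E\|)$. This proves both expansions.

Suppose that $0<\|Y'-Y\|<c\sigma/\tau^2$. Since $\sigma=O(\tau)$, a small $c$ ensures that $\tau\|g\|\le\frac12$ on the segment $[Y,Y']$. On that segment the ambient derivative of $F_\tau$ is $O(\tau)$ and $O(\tau^2)$-Lipschitz. By the first line of (2.1),

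$$\|F_\tau(Y')-F_\tau(Y)\|\ge\tfrac\sigma2\|Y'-Y\|-O(\tau^2\|Y'-Y\|^2).$$

The right side is positive for small $c$. ∎

Since $\sum_jt_j=m^2$, every sweep stays within distance $O(r)$ of its starting point. We next show that it can hardly increase the objective.

**Lemma 3.2.** *Every sweep, complete or interrupted, increases $f$ by at most $O(m^8\eta^3)$.*

*Proof.* Let the sweep start at $X$, and write $g=g(X)$ and $H=H(X)$. Put

$$z_j=\Pi_X(Y_j-X),\qquad Q(z)=\langle g,z\rangle+\tfrac12\langle z,Hz\rangle.$$

By (2.1), Lemma 3.1 and $|1-\xi_{k,j}|\le\eta$,

$$z_j=z_{j-1}-t_j(g+Hz_{j-1}+e_j),\qquad e_j=O(r^2),$$

and $f(Y_j)=f(X)+Q(z_j)+O(r^3)$. Split the tangent space into the spectral subspaces on which $H\succeq0$ and $H\prec0$, marked by $+$ and $-$. Then $Q(z)=Q(z^+)+Q(z^-)$.

On the first subspace, let $\bar z_j$ solve the recursion with all $e_j=0$, and put $P_j(\lambda)=\prod_{i\le j}(1-t_i\lambda)$. Then $g^++H\bar z_j=P_j(H)g^+$, which has norm at most $\eta$ by Lemma 2.3(b).

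A component $\gamma$ of $g$ with eigenvalue $\lambda>0$ contributes $\gamma^2(P_j(\lambda)^2-1)/(2\lambda)\le0$ to $Q(\bar z_j)$. If $\lambda=0$, it contributes $-\gamma^2\sum_{i\le j}t_i$. Thus $Q(\bar z_j)\le0$. Moreover, Lemma 2.3 gives

$$\|z_j^+-\bar z_j\|=\Big\|\sum_{l\le j}t_l\prod_{i=l+1}^j(I-t_iH)\,e_l^+\Big\|=O(m^4r^2)=O(m^8\eta^2).$$

Expanding $Q$ at $\bar z_j$ and using $m^8\eta\le1$, we get $Q(z_j^+)\le O(m^8\eta^3)$.

On the second subspace $Q$ is concave. With $u=g^-+Hz_{j-1}^-$,

$$Q(z_j^-)-Q(z_{j-1}^-)\le-t_j\langle u,u+e_j^-\rangle\le\tfrac14t_j\|e_j\|^2.$$

Hence $Q(z_j^-)\le O(m^2r^4)$. Both $m^2r^4$ and $r^3$ are at most $m^8\eta^3$. ∎

**Corollary 3.3.** *Every run contains $O(K/m)$ regular steps and $O(K/m)$ interrupted sweeps.*

*Proof.* The oscillation of $f$ on $\mathcal S$ is at most $2\sqrt p\le m$. All sweeps together increase $f$ by at most $O(Km^8\eta^3)=O(m)$. Each regular step decreases it by at least $\tau_0\eta^2/2$. So there are $O(m/\eta^2)=O(K/m)$ regular steps. An interrupted sweep is followed by a regular step unless it is the last round. ∎

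A long step can be singular when $1/\tau$ is close to a Hessian eigenvalue. The factors $\xi_{k,j}$ serve only to control this event.

We use Cartan's estimate [14, Lecture 11] in the following form. Let $\psi$ be holomorphic on $|z|\le2e\varrho$, with $\psi(0)=1$ and $|\psi|\le M$, and let $0<h<1$. Then

$$\log|\psi(z)|\ge-C\log(e/h)\log M$$

for $|z|\le\varrho$, outside a union of discs whose radii sum to at most $h\varrho$. Here $C$ is an absolute constant.

For a sufficiently large absolute constant $C_1$, put

$$s=\exp\big(-C_1D\log m\,\log(m/\delta)\big)\le m^{-30},\qquad B=D^2\log(1/s).$$

Call a long step *safe* if its Jacobian and its least singular value, at the point where it is applied, are both at least $s$.

**Lemma 3.4.** *With probability at least $1-\delta/2$, all long steps of the run are safe.*

*Proof.* Condition on the history before a long step. This fixes its index $j$ and its starting point $Y$, where $\|g(Y)\|\le\eta$.

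For complex $|\tau|\le2em^2$, the power series of the inverse square root defines $\mathrm DF_\tau(Y)$ as a holomorphic function of $\tau$, with operator norm $O(m^2)$. For an orthonormal tangent basis $(E_a)$, put

$$\psi(\tau)=\det\Big(\operatorname{tr}\big(\mathrm DF_\tau(Y)[E_a]^\top\,\mathrm DF_\tau(Y)[E_b]\big)\Big)_{a,b}.$$

Then $\psi(0)=1$ and $|\psi|\le m^{6D}$. For real $\tau$, the value $\psi(\tau)$ is the squared Jacobian.

Apply Cartan's estimate with $\varrho=t_j$ and $h=\delta m^{-31}$. The step size is uniform on an interval of length $\eta t_j$. It therefore falls into the exceptional discs with probability at most $2h/\eta=2\delta m^{-22}$.

Outside these discs, the Jacobian is at least $\exp(-O(D\log m\log(m/\delta)))$. The least singular value is at least $m^{-3D}$ times the Jacobian. Hence the step is safe if $C_1$ is large. A union bound over at most $m^{21}$ steps completes the proof. ∎

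Call step $j$ of a sweep started at $X$ *resonant* if $|\lambda_i(X)-1/t_j|<m^{-2}$ for some $i$. By Lemma 2.3(a), each eigenvalue is responsible for at most one such step. A sweep thus has at most $D$ resonant steps, however large $m$ is.

**Lemma 3.5.** *A nonresonant step $j$ has least singular value at least $t_j/(2m^2)$. A complete sweep of safe steps started at $X$ has Jacobian at least $e^{-3B}$. If in addition $\lambda_1(X)<-\epsilon$, its Jacobian is at least $e^{-3B+m\sqrt\epsilon/2}$.*

*Proof.* Write $\lambda_i=\lambda_i(X)$. By Lemma 3.1 and the Lipschitz continuity of the eigenvalues, the singular values of step $j$ can be listed as

$$|1-t_j\lambda_i|+O(t_jr).$$

For a nonresonant step, $|1-t_j\lambda_i|\ge t_j/m^2$, so the relative error is $O(m^{-5})$. This proves the first assertion.

Let $\mathcal N$ be the set of nonresonant indices. Multiplying at most $mD$ such estimates, and using safety for the other steps, we find that a complete sweep has Jacobian at least

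$$\tfrac12\,s^D\prod_i\prod_{j\in\mathcal N}|1-t_j\lambda_i|.\tag{3.1}$$

Fix $i$, and let $l$ minimize $|\lambda_i-1/t_l|$. We apply Lemma 2.3(c).

- If $l\in\mathcal N$, the product of $|1-t_j\lambda_i|$ over all $j$ is at least $m^{-2}$.
- If $l\notin\mathcal N$, the product over $j\ne l$ is at least $1/t_l\ge m^{-2}$. When $\lambda_i=1/t_l$, this follows by continuity.

Each factor is at most $3m^2$. Deleting the remaining resonant factors therefore gives

$$\prod_{j\in\mathcal N}|1-t_j\lambda_i|\ge(3m^2)^{-D-1}.$$

If $\lambda_1<-\epsilon$, the bound for $i=1$ improves by the factor $\frac12e^{m\sqrt\epsilon/2}$. Substituting into (3.1) and using $\frac14s^D(3m^2)^{-D(D+1)}\ge s^{3D^2}=e^{-3B}$ finishes the proof. ∎

A large Jacobian is useful only on sets where the map is injective. We now show that few such sets are needed.

Using a grid on $[-1,1]^D$, partition $\mathcal S$ into Borel cells of diameter at most $s/m^5$. At most $(3\sqrt D\,m^5/s)^D\le s^{-2D}$ cells are required. The *record* of a round consists of:

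- the number of long steps taken, which is zero for a regular step;
- the index $j$ of each resonant step taken, together with the cell containing $Y_{j-1}$.

The number of possible records is at most

$$(m+1)(1+ms^{-2D})^D\le e^{4B}.\tag{3.2}$$

**Lemma 3.6.** *Fix all the numbers $\xi_{k,j}$. Suppose that two runs use only safe long steps, have the same record in every round, and end at the same point. Then they start at the same point.*

*Proof.* The two runs apply the same sequence of maps. We go backward through this sequence. A regular step is injective by Lemma 2.2. Suppose that long step $j$ sends distinct points $Y$ and $Y'$ of the two runs to one point.

If the step is resonant, Lemma 3.1 and safety give $\|Y-Y'\|\ge cs/m^4$. This is impossible, since $Y$ and $Y'$ lie in the same cell.

If it is nonresonant, Lemmas 3.1 and 3.5 give $\|Y-Y'\|\ge c/(2m^4)$. This is also impossible, since both points are within $O(r)=O(m^{-7})$ of their common image. ∎

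We can now prove the main result.

**Theorem 3.7.** *Suppose that Assumption 2.1 holds, and run Algorithm 1 with the parameters (2.3). With probability at least $1-\delta$, at least nine tenths of the iterates $X^{(0)},\dots,X^{(K-1)}$ are $\epsilon$-second-order points. The number of gradient evaluations is $O(m^{21})$, which is polynomial in $np$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Call a round *expanding* if it is a complete sweep started at a point with $\lambda_1<-\epsilon$. Fix all $\xi_{k,j}$. Let $\mathcal E$ be the Borel set of initial points whose run has only safe long steps and at least $K/20$ expanding rounds.

By (3.2), the sequences of records divide $\mathcal E$ into at most $e^{4BK}$ Borel pieces. On each piece, $X^{(0)}\mapsto X^{(K)}$ is the restriction of a fixed $C^1$ map from $\mathcal S$ to itself. It is injective on that piece by Lemma 3.6.

We bound its Jacobian from below. A regular step contributes at least $2^{-D}\ge e^{-B}$. An interrupted sweep contributes at least $s^m$, so by Corollary 3.3 all interrupted sweeps together contribute at least $e^{-O(BK)}$. With Lemma 3.5, the Jacobian is at least

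$$J=\exp\big(Km\sqrt\epsilon/40-O(BK)\big).$$

The image of a piece lies in $\mathcal S$. By the change of variables formula, each piece therefore has uniform measure at most $1/J$. Consequently,

$$\Pr\big(X^{(0)}\in\mathcal E\big)\le\exp\big(O(BK)-Km\sqrt\epsilon/40\big).\tag{3.3}$$

Put $L=\log(D/(\epsilon\delta))$. By (2.3), we have $B=O(D^3L^2\log^2C_0)$ and $m\sqrt\epsilon\ge C_0D^3L^2$. For large $C_0$, the right side of (3.3) is at most $e^{-K}\le\delta/2$.

Now average over the $\xi_{k,j}$ and apply Lemma 3.4. With probability at least $1-\delta$, fewer than $K/20$ rounds are expanding. By Corollary 3.3, at most $K/20$ rounds are regular steps or interrupted sweeps. Every other round starts at a point with $\|g\|\le\eta\le\epsilon$ and $\lambda_1\ge-\epsilon$. ∎

Without constraints, the algorithm is plain gradient descent with positive step sizes.

**Theorem 3.8.** *Let $f\in C^2(\mathbb R^d)$ have a $1$-Lipschitz Hessian of norm at most $1$. Let $D\ge\max\{d,2\}$ be an integer such that $f-\inf f\le D$ on $[-1,1]^d$. Run Algorithm 1 from a uniformly random point of this cube, with*

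$$g=\nabla f,\qquad H=\nabla^2f,\qquad F_\tau(x)=x-\tau\nabla f(x),\qquad R=F_{1/2}.$$

*Then the conclusion of Theorem 3.7 holds, with $D$ in place of $np$.*

*Proof.* The relations (2.1) hold with $\Pi_X=I$. The conclusions of Lemmas 2.2 and 3.1 are immediate, with $\tau_0=\frac12$. In Corollary 3.3, the initial gap $D\le m$ replaces the oscillation of $f$.

Compactness was otherwise used only to count cells and to bound the volume of the image. Along any run we have $f-\inf f=O(m)$, and so $\|\nabla f\|^2\le2(f-\inf f)=O(m)$. Each round thus moves the iterate by at most $m$. All points of the run lie in $[-m^{22},m^{22}]^d$.

Since $s\le m^{-30}$, this cube still needs at most $s^{-2D}$ cells. Its volume is at most $e^B$ times that of the initial cube. This extra factor is absorbed in (3.3). ∎

## 4 Brockett functions and lower bounds

### 4.1 Global minimization of Brockett functions

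The first test problem of [18] contains the unbalanced Procrustes problem, which is NP-hard [16]. A global guarantee for it is therefore not to be expected. The second test problem is the Brockett function. Its exact second-order points are global minimizers, a fact that goes back to [5]. A rough quantitative form of this fact is enough for us.

**Corollary 4.1.** *Let $f(X)=\frac12\operatorname{tr}(WX^\top AX)$, where $A$ is symmetric, $W$ is diagonal, and $\|A\|_2,\|W\|_2\le1$. Given $\alpha\in(0,1)$, apply Algorithm 1 to $f/\sqrt p$ with $\epsilon=c\alpha^2/n^7$, where $c>0$ is a small absolute constant. With probability at least $1-\delta$, at least nine tenths of the iterates satisfy $f(X^{(k)})\le\min_{\mathcal S}f+\alpha$. The cost is polynomial in $n$, $1/\alpha$ and $\log(1/\delta)$.*

*Proof.* The function $f/\sqrt p$ satisfies Assumption 2.1. It suffices to show that, for $\beta\le1$, a $\beta$-second-order point $X$ of $f$ has optimality gap $O(n^3\sqrt\beta)$.

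Complete $X$ to an orthogonal matrix $U$, put $M=U^\top AU$, and pad $W$ with zeros to size $n$. For skew-symmetric $\Omega$, differentiate $f$ twice along the first $p$ columns of $Ue^{t\Omega}$. This gives

$$\|[W,M]\|\le2\beta,\qquad\tfrac12\operatorname{tr}\big(W[[M,\Omega],\Omega]\big)\ge-2\beta\|\Omega\|^2.\tag{4.1}$$

Sort the diagonal entries of $W$, and divide them into groups at every gap larger than $\sqrt\beta$. Obtain $W'$ by replacing each group by one of its values. Let $M'$ be the corresponding block diagonal part of $M$. Then $W'$ and $M'$ commute, and

$$\|W-W'\|_2\le n\sqrt\beta,\qquad\|M-M'\|\le2\sqrt\beta.$$

This replacement changes the objective by $O(n^2\sqrt\beta)$, uniformly over the orthogonal group.

Let $w_i$ and $\mu_i$ be the eigenvalues of $W'$ and $M'$ in a common eigenbasis. Testing (4.1) with a plane rotation in this basis gives

$$(w_i-w_j)(\mu_i-\mu_j)\le O(n\sqrt\beta)\qquad\text{for all }i,j.$$

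The minimum of the modified objective is attained by pairing the two lists in opposite orders. The excess of $\sum_iw_i\mu_i$ over that pairing is

$$\iint\min\big(\#\{i:w_i>a,\ \mu_i>b\},\ \#\{j:w_j\le a,\ \mu_j\le b\}\big)\,da\,db.$$

The minimum of the two counts is at most their product. Hence the excess is at most $\sum_{i,j}(w_i-w_j)_+(\mu_i-\mu_j)_+=O(n^3\sqrt\beta)$. ∎

### 4.2 Necessity of long and randomized steps

The steps of Algorithm 1 have length at most $m^2$, which is $D^6/\epsilon$ up to constant and logarithmic factors. Part (a) below shows that the factor $1/\epsilon$ is needed. Part (b) shows that Theorem 3.8 becomes false if every $\xi_{k,j}$ is replaced by $1$. The construction adapts the chain of saddles of Du et al. [7] to variable steps.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for $d\ge2$, at least $\frac12(8/5)^{d-1}$ steps are needed to reach an $\epsilon$-second-order point in each of the following settings. The step sizes may be adaptive or random.*

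*(a) Given $0<\epsilon\le c/d$ and $n\ge d^3p$, there is an $f$ satisfying Assumption 2.1 for which the bound holds with probability $1-O(1/d)$ over a uniform start. It applies to every sequence of GP, GR or $F_\tau$ steps with $0\le\tau\le c/(\epsilon\sqrt d)$, each followed by right multiplication with an arbitrary orthogonal matrix.*

*(b) Given $0<\epsilon\le c$ and $\tau_*>1/(2\epsilon)$, there is an $f$ on $\mathbb R^{d+1}$, satisfying the hypotheses of Theorem 3.8 with $D=d+1$, for which the bound holds from every point of $[-1,1]^{d+1}$. It applies to gradient descent with nonnegative steps, provided that the first step longer than $1/(2\epsilon)$, if there is one, equals $\tau_*$.*

*Proof.* Fix two smooth even functions $a$ and $b$. The function $a$ vanishes on $[-1,1]$, equals $1$ outside $(-2,2)$, and is nondecreasing on $[0,\infty)$. The function $b$ is nonnegative, equals $t^2/2$ on $[-2,2]$, and is constant outside $[-3,3]$. For $x_1,\dots,x_d\in\mathbb R^p$, put

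$$\varphi(x)=-b(\|x_1\|)+\sum_{i=2}^d\big(1-2a(\|x_{i-1}\|)\big)\,b(\|x_i\|).$$

Its gradient is $O(\sqrt d)$, and its second and third derivatives have operator norm $O(1)$. We use two properties.

**(P1)** Let $i$ be the first index with $\|x_i\|<2$. Then either $\|\nabla_i\varphi\|\ge1$ or $\nabla_i^2\varphi=-I$. Indeed, both contributions to $\nabla_i\varphi$ point along $-x_i$, so $\|\nabla_i\varphi\|\ge\|x_i\|$. The second alternative holds when $\|x_i\|<1$.

**(P2)** If $\|x_i\|\le1$, then $\nabla_i\varphi=\nu_ix_i$ with $|\nu_i|\le1$. Moreover, $\nu_i=1$ if $i\ge2$ and $\|x_{i-1}\|\le1$.

Consider an iteration that starts with all $\|x_i\|\le\frac12$. Suppose that each step has a parameter $h\in[0,1]$ such that

$$\|x_i^+\|\le(1-h\nu_i+h/4)\|x_i\|\qquad\text{whenever }\|x_i\|\le1.\tag{4.2}$$

Let $u_i$ be the sum of these parameters until $\|x_i\|$ first exceeds $1$. Then $u_1\ge\frac45\log2\ge\frac12$. For $i\ge2$, the vector $x_i$ shrinks until $\|x_{i-1}\|$ exceeds $1$. If $\|x_i\|$ ever exceeds $1$, we thus have

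$$1<\exp\big(-\tfrac34u_{i-1}+\tfrac54(u_i-u_{i-1})\big),$$

so $u_i\ge\frac85u_{i-1}$. Therefore at least $\frac12(8/5)^{d-1}$ steps pass before $\|x_d\|>1$.

*Part (a).* Put $\kappa=c_1/\sqrt d$ for a small absolute constant $c_1$. Let $x_i$ be row $i$ of $X$ divided by $\kappa$, and set $f(X)=2\epsilon\kappa\,\varphi(x)$. Assumption 2.1 holds if $c$ is small relative to $c_1^2$. Also, $\|\Lambda\|\le\|\nabla f\|=O(c_1\epsilon/\kappa)$.

In the first case of (P1), row $i$ of $g$ has norm at least $2\epsilon-O(c_1\epsilon)>\epsilon$. In the second case, take a unit matrix supported in row $i$ and project it onto the tangent space. The projection changes it by $O(\kappa)$. The resulting Rayleigh quotient of $H$ is $-(2\epsilon/\kappa)(1-O(c_1))<-\epsilon$. So no point with $\|x_d\|\le1$ is an $\epsilon$-second-order point.

When $\|x_i\|\le1$, each of the three steps gives

$$x_i^+=(1-h\nu_i)x_i+O(\tau\|\nabla f\|\,\|x_i\|),$$

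with $h=4\tau\epsilon/\kappa$ for GR and $h=2\tau\epsilon/\kappa$ otherwise. This implies (4.2) for small $c_1$ and $c$. Orthogonal corrections preserve row norms.

Finally, a row of a uniform point has mean squared norm $p/n$. By Markov's inequality, the initial condition fails with probability at most $4dp/(n\kappa^2)=O(1/d)$.

*Part (b).* Take $p=1$ and $\lambda=1/(2\epsilon\tau_*)\in(0,1)$. Write points of $\mathbb R^{d+1}$ as $2(x,y)$, and set

$$f=8\epsilon\Big(\varphi(x)+\big(\lambda-(1+\lambda)a(x_d)\big)b(y)\Big).$$

The hypotheses of Theorem 3.8 hold for small $c$. The argument for (P1), with $y$ as the last coordinate, shows that every $\epsilon$-second-order point has all $|x_i|\ge2$ and $|y|\ge2$.

Steps with $\tau\le1/(2\epsilon)$ satisfy (4.2) with $h=2\epsilon\tau$. They do not increase $|y|$ as long as $|x_d|\le1$. If only such steps are taken until $|x_d|$ first exceeds $1$, the bound follows.

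Otherwise the first longer step multiplies $y$ by $1-2\epsilon\tau_*\lambda=0$. Since $f$ is even in $y$, this coordinate stays zero, and no $\epsilon$-second-order point is ever reached. ∎

## 5 Conclusion

For objectives with a Lipschitz Hessian, a random initial point and slightly randomized Chebyshev step sizes suffice to reach approximate second-order stationarity in polynomial time. This holds for the multipliers correction method supplemented with long gradient steps, and for plain gradient descent. With short steps, no choice of step sizes or orthogonal corrections gives such a guarantee in general.

The bounds are far from practical, and we have not optimized the exponents. Three questions remain open. Can the dependence on the dimension be made polylogarithmic, as it is for perturbed methods? Do Barzilai–Borwein steps have a similar guarantee? Do short steps already suffice for Brockett functions?
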